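\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\e}{\mathrm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A short analysis of symmetric equilibria in dense quantum races}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the one-shot quantum races of Lee, Ray and Santha, $n$ identical players each choose a time to measure, and those
who succeed first share a unit prize.  Call a race dense with parameter $\delta$ if its success probabilities climb
from $0$ to at least $1-\delta$ in steps of at most $\delta$.  For small $\delta$, Lee, Ray and Santha found a symmetric
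$O(\delta)$-approximate Nash equilibrium of such a race.  For two players they used quadratic programming duality to
show that its payoff is within $O(\sqrt{\delta})$ of that of the best symmetric Nash equilibrium.

We give a short and elementary proof of these results.  It rests on one inequality, which compares measuring at a given time
with measuring one step earlier.  The proof is the same for every $n \ge 2$ and gives better bounds: in a dense race
their strategy is a $\delta/2$-well supported equilibrium, and its payoff is within $2\delta/n$ of the payoff of
every symmetric Nash equilibrium.  For dense races this answers their question about near-optimality with more than two players.
\end{abstract}

\section{Introduction}
Suppose that Alice and Bob both run Grover's algorithm \cite{Gro96} on the same search problem, and that a prize goes to
whoever finds a marked item first.  Each has to decide when to measure.  Waiting makes the measurement more likely to succeed,
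and it also gives the opponent time to win.  Lee, Ray and Santha \cite{LRS19} introduced \emph{quantum races} to model this
decision, with Bitcoin mining by quantum computers as the intended application.

The strategy they propose is an exact equilibrium of the \emph{stingy} race, where a tie pays nothing.  Their main theorem
justifies using it in a dense two-player race where ties are split: it is an approximate equilibrium there, and no symmetric
equilibrium pays much more.  The second assertion has a long proof that is specific to two players, and they leave
the following open.
\begin{question}[\cite{LRS19}]
\label{q:open}
With more than two players, is the payoff of the stingy equilibrium still close to the best payoff of a symmetric Nash
equilibrium?
\end{question}
We give a simpler proof of their theorem, and the same proof answers this question positively for dense races.

\subsection{The model and results}
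A race is given by probabilities $0<p_1<\cdots<p_K\le 1$.  Each player picks a time $t \in \{1,\ldots,K\}$, measures once, and
succeeds with probability $p_t$.  The sequence is \emph{$\ell$-dense} if $p_1$, $1-p_K$ and all the gaps $p_t-p_{t-1}$ are at
most $\ell/K$.  An equilibrium is \emph{coinciding} if all the players' strategies have the same support.
Section~\ref{sec:prelim} has the full definitions.  Numbered results of \cite{LRS19} are cited from the arXiv version.

\paragraph{Two-player case}
The following is a sharper form of the main theorem of \cite[Theorem~5]{LRS19}.
\begin{theorem}[Case $n=2$ of Theorems~\ref{thm:unique}, \ref{thm:approx} and~\ref{thm:payoff}]
\label{thm:intro_two}
Let $p_1,\ldots,p_K$ be $\ell$-dense.  The two-player stingy race has a unique coinciding Nash equilibrium, which is
symmetric.  In the quantum race it is an $\frac{\ell}{2K}$-well supported Nash equilibrium.  Its payoff there, and
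the payoff of every symmetric Nash equilibrium, are within $\frac{\ell}{2K}$ of $\sqrt2-1$.
\end{theorem}
Assuming $K\ge 6\ell$, Lee, Ray and Santha obtain the approximation error $7(\sqrt2-1)\ell/K$ and the upper bound
$\sqrt2-1+5\sqrt{\ell/K}$ on equilibrium payoffs \cite[Theorems~32 and~34]{LRS19}.  They first solve the stingy race by linear
algebra, and then estimate its starting time and collision probability.  These estimates are used to bound the value of an
explicit dual solution to a convex quadratic program.

We argue directly from the equilibrium condition.  Fix a symmetric equilibrium with payoff $W$, and let $s$ be the probability
that a given player fails.  The prize is paid unless both fail, so $2W=1-s^2$.  A player could always wait until time $K$, so
$W\ge s-\ell/K$.  A player who measures at the last time in the support could measure one step earlier, and we will see that this
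forces $W\le s+\ell/K$.  Thus $W$ nearly solves $2W=1-W^2$, whose positive root is $\sqrt2-1$.

\paragraph{Multiplayer case}
With $n$ players, the role of $\sqrt2-1$ is taken by a constant $c_n$ between $\frac1{n+1}$ and $\frac1n$
(Definition~\ref{def:cn}).  Nothing else in the argument changes, so we treat all $n$ at once.
\begin{theorem}[See Theorems~\ref{thm:unique}, \ref{thm:collision}, \ref{thm:approx}, \ref{thm:payoff} and Corollary~\ref{cor:start}]
\label{thm:intro_multi}
Let $n\ge2$ and let $p_1,\ldots,p_K$ be $\ell$-dense.  The $n$-player stingy race has a unique coinciding Nash equilibrium.
In it all players use the same strategy, with a support of the form $\{T^*,\ldots,K\}$, and the following hold.
\begin{enumerate}
\item It is an $\frac{\ell}{2K}$-well supported Nash equilibrium of the quantum race.
\item Its payoff in the quantum race, and the payoff of every symmetric Nash equilibrium of that race, are within
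$\frac{\ell}{nK}$ of $c_n$.
\item With probability at least $1-\frac{n\ell}{2K}$, no two players succeed at the same time.
\item $|p_{T^*}-c_n|\le\frac{\ell}{K}$.
\end{enumerate}
\end{theorem}
Item~2 answers Question~\ref{q:open} for dense races.  Items~1 and~3 were shown in \cite[Theorems~9 and~8]{LRS19} with the bounds
$8\e\ell/K$ (for approximate equilibrium) and $8\e n\ell/K$, assuming $K\ge4\e n\ell$.  Item~4 sharpens their estimates of the
starting point.  We do not revisit their classification of the non-coinciding equilibria of two-player stingy races, which
plays no part in these theorems.

\paragraph{Earlier work}
In continuous time, a quantum race becomes a classical game of timing: the silent duel, or marksmanship contest, with no prize for
failure.  Sakaguchi \cite{Sak78} found its equilibrium and Henig and O'Neill \cite{HO92} proved uniqueness.  Presman and
Sonin \cite{PS06} treat players of unequal skill.

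Our proof is closest to the short solution of that game by Alpern and Howard \cite{AH19}, and we take two ideas from it.  The
first is to describe a strategy by the distribution of the time of \emph{success}, rather than the time of the attempt.  The second
is to find the payoff by counting the total prize money, which leads to the same constant $c_n$.  A count of this kind also appears
in \cite[Section~3.2]{LRS19} for the two-player stingy race.  In continuous time, ties are ruled out by the standard
observation that a player could move just ahead of an atom.  In discrete time ties do occur, and they are the source of the
difficulty.  Our contribution is a quantitative form of that observation (Lemma~\ref{lem:undercut}), which turns out to control both
the approximate equilibrium and all exact symmetric equilibria.  No result from these papers is assumed in our proofs.

\subsection{Application to Bitcoin}
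Lee, Ray and Santha model mining by a Grover race with $\ell=\pi/2$ and, at the difficulty level of 2018, $K\approx10^{11}$.  With
these values Theorem~\ref{thm:intro_multi} shows that a miner gains less than $10^{-11}$ by deviating from their strategy, and that
$n$ miners collide with probability less than $n\cdot10^{-11}$.  It also shows that no symmetric equilibrium pays a miner
$4\cdot10^{-11}/n$ more.  These conclusions concern identical miners who measure once.  Manson and Sanders \cite{MS26}
compute equilibria numerically in a richer two-player model that allows restarts.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $n\ge2$, $K\ge2$, and $0=p_0<p_1<\cdots<p_K\le1$.  We write $[K]=\{1,\ldots,K\}$.  A \emph{strategy} is a probability
distribution $x=(x_1,\ldots,x_K)$ on $[K]$.

\begin{definition}[quantum race, stingy quantum race]
Each of $n$ players independently draws a time $t$ from her strategy, and then succeeds at time $t$ with probability $p_t$,
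independently of the others.  Suppose that someone succeeds, and that exactly $m$ players succeed at the earliest time of a success.
In the \emph{quantum race} each of these $m$ players receives $1/m$.  In the \emph{stingy quantum race} each receives $1$ if $m=1$,
and $0$ otherwise.  All other payouts are $0$.  A \emph{payoff} is an expected payout.
\end{definition}

\begin{definition}[dense race]
Put $\delta=\ell/K$.  A race is \emph{$\ell$-dense} if $p_K\ge1-\delta$ and $p_t-p_{t-1}\le\delta$ for all $t\in[K]$.
\end{definition}

A profile of strategies is an \emph{$\epsilon$-well supported Nash equilibrium} if, for every player, each time in her support
earns within $\epsilon$ of a best response to the other players.  In particular no player can gain more than $\epsilon$ by
deviating, so the profile is an $\epsilon$-approximate Nash equilibrium.  The case $\epsilon=0$ is a \emph{Nash equilibrium}.  A
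profile is \emph{symmetric} if all players use the same strategy $x$, and we then denote it simply by $x$.

For a strategy $x$ and $0\le t\le K$, let
\[
S_t(x)=1-\sum_{j=1}^{t}p_jx_j
\]
be the probability that a player using $x$ has not succeeded by time $t$.  We drop the argument $x$ when it is clear.  Consider a
player who measures at time $t$ against $n-1$ opponents using $x$.  Her payoff in the stingy race is
\[
u_t=p_tS_t^{\,n-1}\enspace,
\]
and this formula also defines $u_0=0$.  We write $U_t$ for her payoff in the quantum race.  Finally, let
\[
W=\sum_{t=1}^K x_tU_t\qquad\text{and}\qquad F=S_K^{\,n-1}\enspace.
\]
Thus $W$ is the payoff of the symmetric profile $x$ in the quantum race, and $F$ is the probability that all of a player's
opponents fail.

\section{Stingy quantum races}
\subsection{Unique coinciding equilibrium}
A strategy is recovered from its sequence $1=S_0\ge S_1\ge\cdots\ge S_K$ by $x_t=(S_{t-1}-S_t)/p_t$.  For any such sequence,
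summation by parts gives
\begin{equation}
\label{eq:mass}
\sum_{t=1}^K\frac{S_{t-1}-S_t}{p_t}=\frac{1-S_K}{p_K}+\sum_{t=1}^{K-1}(1-S_t)\left(\frac1{p_t}-\frac1{p_{t+1}}\right)\enspace.
\end{equation}
So the total mass $\sum_t x_t$ is strictly decreasing in each of $S_1,\ldots,S_K$.  The next theorem does not need density.

\begin{theorem}
\label{thm:unique}
The stingy race has exactly one coinciding Nash equilibrium.  It is a symmetric profile $x^*$, and its payoff $v\in(0,p_K)$ in the
stingy race satisfies
\begin{equation}
\label{eq:min}
u_t(x^*)=\min\{p_t,v\}\quad\text{for } 0\le t\le K\enspace.
\end{equation}
The support of $x^*$ is $\{T^*,\ldots,K\}$, where $T^*$ is determined by $p_{T^*-1}\le v<p_{T^*}$.
\end{theorem}

\begin{proof}
For $w\in[0,p_K]$, let $x(w)$ be the nonnegative vector that corresponds to the sequence
\begin{equation}
\label{eq:candidate}
S_0=1,\qquad S_t=\min\{1,w/p_t\}^{1/(n-1)}\quad\text{for } t\in[K]\enspace.
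\end{equation}
By \eqref{eq:mass}, its mass is continuous and strictly decreasing in $w$, from $1/p_1>1$ at $w=0$ to $0$ at $w=p_K$.  Hence exactly
one value $w=v$ gives mass $1$.  The strategy $x^*=x(v)$ satisfies \eqref{eq:min} and has support $\{t:p_t>v\}$.  Every time in this
support earns $v$ and no time earns more, so $x^*$ is a Nash equilibrium.

Now take any coinciding equilibrium $(y^1,\ldots,y^n)$, with support $I$ and payoffs $w_1\le\cdots\le w_n$ (after renumbering).
Measuring at time $1$ earns at least $p_1(1-p_1)^{n-1}$, so $w_1>0$.  For $t\in I$ we have $w_i=p_t\prod_{j\ne i}S_t(y^j)$, so the
product $w_iS_t(y^i)$ does not depend on $i$.  Therefore $S_t(y^1)\ge S_t(y^i)$ for $t\in I$, and then for all $t$, since both
sequences change only at times in $I$.  Both strategies have mass $1$, so \eqref{eq:mass} forces $y^i=y^1$.

The equilibrium is thus a symmetric profile $y$, with a payoff $w\in(0,p_K]$.  For $t\in[K]$ we have
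$S_t^{\,n-1}\le S_{t-1}^{\,n-1}$, with equality if $t\notin I$, and $S_t^{\,n-1}\le w/p_t$, with equality if $t\in I$.  So
$S_t^{\,n-1}=\min\{S_{t-1}^{\,n-1},w/p_t\}$, and \eqref{eq:candidate} follows by induction.  This means that $y=x(w)$, and as $y$
has mass $1$, we get $w=v$.
\end{proof}

\begin{remark}
The two-player stingy race in which Bob has different probabilities $P_t$ \cite[Theorem~22]{LRS19} is handled in the same way.  In a
coinciding equilibrium where Alice earns $w$, the last paragraph shows that Bob's sequence is $S_t=\min\{1,w/p_t\}$.  The condition
$\sum_t(S_{t-1}-S_t)/P_t=1$ then determines $w$, and with it Bob's strategy.  Alice's strategy is determined likewise.  These two
candidates form a coinciding equilibrium exactly when their supports agree.
\end{remark}

\subsection{Collision probability}
The following bound counts all simultaneous successes, including those that come after the race is won.  It is not used in the
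rest of the paper.
\begin{theorem}
\label{thm:collision}
If all players use $x^*$ in an $\ell$-dense race, then two or more of them succeed at the same time with probability at most
$n\delta/2$.
\end{theorem}

\begin{proof}
As $0<S_{t-1}\le1$, a given opponent has no success at time $t$ with probability $1-(S_{t-1}-S_t)\ge S_t/S_{t-1}$.  By
\eqref{eq:min} we have $u_t\ge u_{t-1}$.  So a player who measures at time $t$ succeeds together with some opponent with
probability at most
\[
p_t\left(1-\frac{S_t^{\,n-1}}{S_{t-1}^{\,n-1}}\right)=p_t-\frac{u_t}{S_{t-1}^{\,n-1}}\le
p_t-\frac{u_{t-1}}{S_{t-1}^{\,n-1}}=p_t-p_{t-1}\le\delta\enspace.
\]
The expected number of players involved in collisions is therefore at most $n\delta$, and a collision involves at least two.
\end{proof}

\section{Quantum races}
In this section we assume that the race is $\ell$-dense.

\subsection{Approximate Nash equilibrium}
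By measuring one step earlier, a player turns a tie into an outright win, and she loses at most $\delta$ in success probability.
The next lemma expresses this.
\begin{lemma}
\label{lem:undercut}
For every strategy $x$ and every $t\in[K]$,
\[
u_t\le U_t\le\tfrac12\left(u_{t-1}+u_t+\delta\right)\enspace.
\]
\end{lemma}

\begin{proof}
A player who measures at time $t$ wins outright with probability $u_t$.  She wins outright or ties for first with probability
$p_tS_{t-1}^{\,n-1}\le u_{t-1}+\delta$.  So she ties for first with probability at most $u_{t-1}+\delta-u_t$, and a tie pays her
between $0$ and $\frac12$.
\end{proof}

\begin{theorem}
\label{thm:approx}
In an $\ell$-dense quantum race, $x^*$ is a $\frac\delta2$-well supported Nash equilibrium, and $v\le W(x^*)\le v+\frac\delta2$.
\end{theorem}

\begin{proof}
By \eqref{eq:min}, $u_t\le v$ for all $t$, with equality on the support.  Lemma~\ref{lem:undercut} gives $U_t\le v+\frac\delta2$ for
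all $t$, and $U_t\ge v$ on the support.
\end{proof}

\subsection{Bounds on payoff}
The quantum race pays out a total of $1$ unless everyone fails.  So for \emph{every} symmetric profile, the single number $s=S_K$
determines both $W$ and $F$:
\begin{equation}
\label{eq:account}
W=\frac{1-s^n}{n},\qquad F=s^{n-1}\enspace.
\end{equation}
As $s$ runs through $[0,1]$, the first expression decreases from $1/n$ to $0$ and the second increases from $0$ to $1$.  They cross
exactly once.

\begin{definition}
\label{def:cn}
Let $\sigma\in(0,1)$ be the solution of $(1-\sigma^n)/n=\sigma^{n-1}$, and let $c_n=\sigma^{n-1}$.
\end{definition}
The equation can be written as $c_n=1/(n+\sigma)$.  Hence $\frac1{n+1}<c_n<\frac1n$, and $c_2=\sqrt2-1$.

\begin{lemma}
\label{lem:cross}
For every strategy, $c_n$ lies between $W$ and $F$, and $|W-c_n|\le|W-F|/n$.
\end{lemma}

\begin{proof}
In \eqref{eq:account}, $W$ and $F$ both equal $c_n$ at $s=\sigma$, and they move in opposite directions as $s$ moves away from
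$\sigma$.  Moreover $F$ moves at least $n-1$ times as fast, because $(n-1)s^{n-2}\ge(n-1)s^{n-1}$.  Thus
$|W-F|=|W-c_n|+|F-c_n|\ge n|W-c_n|$.
\end{proof}

It remains to see that $W$ and $F$ are close for the profiles we care about.

\begin{theorem}
\label{thm:payoff}
In an $\ell$-dense quantum race, let $y$ be either $x^*$ or a symmetric Nash equilibrium.  Then
\[
|W(y)-c_n|\le\frac\delta n\enspace.
\]
In particular, the payoff of $x^*$ is within $2\delta/n$ of the payoff of every symmetric Nash equilibrium.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cross} it is enough to show that $|W-F|\le\delta$.  For any strategy $u_K=p_KF$, so density gives
$u_K\le F\le u_K+\delta$.

If $y=x^*$, then $u_K=v$.  Together with Theorem~\ref{thm:approx}, this puts both $F$ and $W$ in the interval $[v,v+\delta]$.

If $y$ is a Nash equilibrium, then $W\ge U_t\ge u_t$ for all $t\in[K]$, and also $W\ge u_0=0$.  In particular $W\ge u_K\ge F-\delta$.
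For the other direction, let $L$ be the last time in the support of $y$.  Then $U_L=W$ and $S_L=S_K$, so $u_L\le F$.  By
Lemma~\ref{lem:undercut},
\[
2W=2U_L\le u_{L-1}+u_L+\delta\le W+F+\delta\enspace,
\]
that is, $W\le F+\delta$.
\end{proof}

The same argument locates the stingy payoff and the starting point of the support.
\begin{corollary}
\label{cor:start}
In an $\ell$-dense race, $c_n-\delta\le v\le c_n$ and $|p_{T^*}-c_n|\le\delta$.  Moreover $p_{T^*-1}\le c_n<\frac1n$, and if
$K\ge4\e n\ell$ then $p_{T^*-1}\ge\frac1{2\e n}$.
\end{corollary}

\begin{proof}
We saw that $W(x^*)$ and $F(x^*)$ lie in $[v,v+\delta]$.  By Lemma~\ref{lem:cross}, so does $c_n$.  Since
$p_{T^*-1}\le v<p_{T^*}$, so does $p_{T^*}$.  This gives all but the last assertion.  If $K\ge4\e n\ell$, then
$p_{T^*-1}\ge c_n-2\delta\ge\frac2{3n}-\frac1{2\e n}\ge\frac1{2\e n}$.
\end{proof}

\section{Conclusion}
Our argument leaves the following questions untouched.
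\begin{itemize}
\item Does every Nash equilibrium of a dense quantum race, symmetric or not, pay each player $c_n+O(\ell/K)$?  Identity
\eqref{eq:account} uses symmetry to divide the prize money equally.
\item Is there an analog of Lemma~\ref{lem:undercut} when a player who fails may restart, as proposed in \cite{LRS19} and studied
numerically in \cite{MS26}?  In that model, measuring one step earlier also moves all of her later attempts.
\end{itemize}

\end{document}
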